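\documentclass[10pt, conference, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\RDF}{\mathcal{R}_{\mathrm{DF}}}
\newcommand{\Rout}{\mathcal{R}_{\mathrm{out}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bs}{\mathbf}
\begin{document}

\title{Relaying Multicast Messages\\ When the Relay Chooses What to Hear}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two transmitters and a relay multicast independent messages to two receivers, each of which hears only the relay and one transmitter. For this compound multiple access channel with a relay (cMACr), G\"und\"uz \emph{et al.} gave an outer bound, and concluded that decode-and-forward (DF) is optimal whenever the two uplinks to the relay are orthogonal. Both statements are shown to be false. For finite alphabets, orthogonal uplinks and independent noises, three results take their place. A pair of uplinks makes DF optimal for all downlinks if and only if the relay's input affects neither uplink, up to Blackwell equivalence. The capacity region lies within twice the DF region, and the factor two cannot be lowered. When the relay may also read bits of its choice from tables written by the transmitters, the capacity region is found exactly, provided that the reading rates are large enough or the uplinks are noiseless. This region is described by interactive protocols, and no bounded number of rounds suffices in general, although the transmitters have no feedback. The wideband capacity region of the Gaussian model of G\"und\"uz \emph{et al.} is also determined.
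\end{abstract}

\section{Introduction}

Suppose that a ground station relays the programs of two satellites, along with a local program, to users who each see only one satellite. The station must carry each program to the users who cannot hear it. It would also like its signal to combine well with the direct ones. This second task has a price: whatever the station knows in advance about a satellite's next symbol is information which that symbol can no longer bring to it. A station that can tune its own receiver might lower the price by learning in advance only what it is about to need.

With a single message, decode-and-forward (DF) is optimal on a physically degraded relay channel, however the relay's input affects its reception \cite{CEG}. DF was extended to several sources in \cite{KGG}. The network above is the \emph{compound multiple access channel with a relay} (cMACr) without cross-reception, studied by G\"und\"uz, Simeone, Goldsmith, Poor and Shamai \cite{G1}, \cite{G2}. Their outer bound \cite[Prop.~IV.3]{G1}, \cite[Prop.~4.3]{G2} is the DF region without its sum-rate constraint at the relay. That constraint is redundant when the links from the transmitters to the relay, which we call uplinks, are orthogonal. DF was therefore stated to achieve the capacity region in that case \cite[Remark~IV.2]{G1}.

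We show that the outer bound and the capacity statement both fail. The cause is that the relay can use one message to decide what to observe about another. For finite alphabets, orthogonal uplinks and independent noises, we prove the following.
\begin{itemize}
\item \emph{When DF is optimal.} DF achieves the capacity region of every cMACr built on two given uplinks if and only if the relay can steer neither of them (Theorem~\ref{t:dich}). Here the downlinks are arbitrary, the inputs may have extra components that only the receivers notice, and the relay has a message.
\item \emph{How much DF can lose.} The capacity region is at most twice the DF region. The factor two is approached by deterministic channels, even without a relay message (Theorem~\ref{t:two}).
\item \emph{What replaces the bound.} A valid outer bound is given by two-party interactive protocols. We also let the relay choose which bits it reads over the finite-capacity cognition links of \cite{G1}. For that model we find the capacity region when each link has capacity at least $\log|\mathcal X_k|$, and at all link capacities when the uplinks are noiseless (Theorem~\ref{t:cap}). In an example with binary transmitters, the optimal rate is $3-\frac14\log e$, and no bounded number of rounds attains it.
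\end{itemize}
For the Gaussian model of \cite{G1}, whose uplinks interfere, we prove a new outer bound and show that DF meets it in the wideband limit (Theorem~\ref{t:gauss}).

Controlled cribbing was solved in \cite{AP} for actions that depend only on past cribbed symbols. The observed encoder then knows the actions, whereas here it does not. Our converse uses a conditional independence argument from the cribbing literature \cite{WM}, \cite{AP}; see also \cite{TP} on multiple access relay channels. Our counterexamples are related to the fact that adaptation can beat Shannon's inner bound for the two-way channel \cite{Sh}, \cite{Du}. The information cost of protocols is developed in \cite{MI}, \cite{BR}. The function $\rho$ and the protocol in our binary example are those found for the AND function by Ma and Ishwar \cite{MI}; see also \cite{BGPW}.

Section~\ref{s:model} describes the model. Section~\ref{s:addr} treats addressable cognition links and proves the protocol bounds. Section~\ref{s:bounds} compares the capacity region with the DF region. The Gaussian channel is the subject of Section~\ref{s:gauss}, and conclusions follow in Section~\ref{s:conc}.

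\section{System Model}\label{s:model}

A cMACr is a memoryless channel $p(y_1,y_2,y_3|x_1,x_2,x_3)$. Transmitter $k\in\{1,2\}$ sends $X_k$, receiver $j\in\{1,2\}$ observes $Y_j$, and the relay sends $X_3$ and observes $Y_3$. Alphabets are finite until Section~\ref{s:gauss}. Logarithms are binary, and $h$ is the binary entropy function. For $S\subseteq\{1,2\}$ we write $S^c=\{1,2\}\setminus S$, $X_S=(X_k)_{k\in S}$ and $R_S=\sum_{k\in S}R_k$. We also write $U=(U_1,U_2)$.

\begin{defn}
In a code of length $n$, the messages $W_1,W_2,W_3$ are independent and uniform, with rates $R_1,R_2,R_3$. The codeword $X_k^n$ is a function of $W_k$, and $X_{3i}$ is a function of $(W_3,Y_3^{i-1})$. Each receiver must decode all three messages. The \emph{capacity region} $\mathcal C$ is the closure of the set of rate triplets attainable with vanishing average error probability.
\end{defn}

\begin{defn}
A cMACr is \emph{orthogonal} if $Y_3=(Y_{31},Y_{32})$ and its law is
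\begin{equation}\label{e:orth}
p(y_1|x_1,x_3)\,p(y_2|x_2,x_3)\,p(y_{31}|x_1,x_3)\,p(y_{32}|x_2,x_3).
\end{equation}
The first two factors are the \emph{downlinks} and the last two are the \emph{uplinks}.
\end{defn}

An orthogonal cMACr satisfies all the Markov conditions of \cite[Prop.~IV.3 and Remark~IV.2]{G1}.

\begin{defn}
Fix $x_3$, let $X_k$ be uniform, and let $\Theta$ be the posterior pmf of $X_k$ given $Y_{3k}$. Uplink $k$ is \emph{steerable} if the law of $\Theta$ depends on $x_3$.
\end{defn}

Thus an uplink is unsteerable when the channels selected by the various $x_3$ are equivalent in the sense of Blackwell \cite{Bl}. In that case $\Pr(\Theta=\theta|x_k,x_3)=|\mathcal X_k|\,\theta(x_k)\Pr(\Theta=\theta)$ does not depend on $x_3$. The relay can compute $\Theta$ from $(Y_{3k},X_3)$. By sufficiency it can also simulate $Y_{3k}$ from $(\Theta,X_3)$, using private randomness that can afterwards be fixed. Replacing $Y_{3k}$ by $\Theta$ therefore changes neither the capacity region nor the rate regions below. So we may take an unsteerable uplink to have the form $p(y_{3k}|x_k)$.

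We use the DF inner bound of \cite{G1}, which our counterexamples do not affect.

\begin{prop}[{\cite[Prop.~IV.1]{G1}}]\label{p:DF}
For any cMACr and any pmf $p(q)p(u_1,x_1|q)p(u_2,x_2|q)p(x_3|u,q)$, the region $\mathcal C$ contains every non-negative triplet such that, for all $S$ and $j$,
\begin{subequations}
\begin{align}
R_S&\le I(X_S;Y_3|X_{S^c},X_3,U,Q),\label{e:DFup}\\
R_S+R_3&\le I(X_S,X_3;Y_j|X_{S^c},U_{S^c},Q).\label{e:down}
\end{align}
\end{subequations}
\end{prop}

Let $\RDF$ be the closure of the set of these triplets. For an orthogonal cMACr, (\ref{e:DFup}) reduces to $R_k\le I(X_k;Y_{3k}|X_3,U_k,Q)$ for $k=1,2$, and the outer bound asserted in \cite{G1} coincides with $\RDF$. Add the constraint on $R_1$ to (\ref{e:down}) with $S=\{2\}$ and $j=1$. Since $X_1$ and $X_3$ are independent given $(U_1,Q)$, every point of $\RDF$ satisfies
\begin{equation}\label{e:Gamma}
R_1+R_2+R_3\le\Gamma\triangleq\max_{p(x_1)p(x_3)}\big[I(X_1;Y_{31}|X_3)+I(X_3;Y_1|X_1)\big].
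\end{equation}

\section{Compound MAC with Addressable Cognition}\label{s:addr}

On the cognition links of \cite[Sec.~III]{G1}, the transmitters decide which bits the relay receives. Here we hand that decision to the relay, as if it were fetching data from a cache. This is an idealized form of steering, and it contains the ordinary cMACr as the case $C_1=C_2=0$.

\begin{defn}
With an \emph{addressable link} of capacity $C_k$, transmitter $k$ also maps $W_k$ to a table $T_k$, which is a binary string of any fixed length. Before each channel use, the relay may read bits of the tables one at a time. The addresses, and $X_{3i}$, may depend on $W_3$ and on everything the relay has seen. At most $nC_k$ bits of $T_k$ are read in total. The transmitters never learn the addresses. The capacity region is denoted by $\mathcal C(C_1,C_2)$.
\end{defn}

\begin{defn}
An \emph{$r$-round protocol} is a pmf on finite alphabets of the form
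\begin{equation}\label{e:prot}
p(q)\,p(u_1,x_1|q)\,p(u_2,x_2|q)\prod_{t=1}^r p(v_t|x_{k(t)},u,q,v^{t-1})\;p(x_3|u,q,v^r),
\end{equation}
where $k(t)=1$ for odd $t$ and $k(t)=2$ for even $t$. We write $V=V^r$ and $\Pi=(U,Q,V)$.
\end{defn}

When the other variables are fixed, (\ref{e:prot}) is a function of $x_1$ times a function of $x_2$. This remains true after multiplication by the uplink laws. Hence $X_1$ and $X_2$ are conditionally independent given $(U,Q,V^t)$ for every $t$, and also given $(\Pi,X_3,Y_3)$. We call this the \emph{product property}.

Let $\mathcal R_r(C_1,C_2)$ be the closure of the set of non-negative triplets that satisfy, for some $r$-round protocol, the constraints (\ref{e:down}) and
\begin{subequations}
\begin{align}
R_k&\le C_k+I(X_k;Y_{3k}|X_3,\Pi),\label{e:up}\\
I(X_k;V|U,Q)&\le C_k,\label{e:cost}
\end{align}
\end{subequations}
for $k=1,2$. Let $\mathcal R_\infty$ be the closure of $\bigcup_r\mathcal R_r$. Define $\Rout$ in the same way as $\mathcal R_\infty$, but with $U$ constant and without (\ref{e:cost}).

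\begin{thm}\label{t:cap}
For every orthogonal cMACr,
\[
\mathcal R_\infty(C_1,C_2)\subseteq\mathcal C(C_1,C_2)\subseteq\Rout(C_1,C_2).
\]
Moreover, $\mathcal C(C_1,C_2)=\mathcal R_\infty(C_1,C_2)$ if each $k\in\{1,2\}$ satisfies at least one of the following:
\begin{enumerate}
\item[(a)] $C_k\ge\log|\mathcal X_k|$;
\item[(b)] $Y_{3k}=X_k$;
\item[(c)] $C_k=0$ and uplink $k$ is unsteerable.
\end{enumerate}
\end{thm}

\begin{IEEEproof}[Proof of achievability]
Each transmitter will tabulate its reply to every possible history, and the relay will conduct the conversation by itself. Fix a protocol satisfying (\ref{e:cost}), and put $I_k=I(X_k;V|U,Q)$. Boldface denotes $m$ i.i.d.\ copies.

We use the strong functional representation lemma \cite{LE}. It states that any finite pair $(X,V)$ can be realized with $V$ a function of $(X,Z)$, where $Z$ is finite and independent of $X$, and
\[
H(V|Z)\le I(X;V)+\log(I(X;V)+1)+4 .
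\]
Apply it to $(\bs X_{k(t)},\bs V_t)$ conditionally on each value of $A_t=(\bs U,\bs Q,\bs V^{t-1})$, with independent seeds, and let $Z_t$ collect the seeds of round $t$. Let $Z$ consist of $Z_1,\dots,Z_r$ and a further finite seed for drawing $\bs X_3$. Then $Z$ is independent of $(\bs U,\bs Q,\bs X_1,\bs X_2)$, the reply $\bs V_t$ is a function of $(\bs X_{k(t)},A_t,Z_t)$, and the boldface variables have exactly the i.i.d.\ law (\ref{e:prot}).

Given $(A_t,Z_t)$, a prefix code describes $\bs V_t$ with mean length at most $mI(X_{k(t)};V_t|U,Q,V^{t-1})+O(\log m)$. By the chain rule, the mean lengths for transmitter $k$ add up to at most $mI_k+O(\log m)$. If $C_k=0$ then $I_k=0$, so the replies of transmitter $k$ do not depend on $\bs X_k$. In that case the relay draws them from $Z$ and reads nothing.

Now treat $m$ channel uses as one letter of a new cMACr. The input of transmitter $k$ is $(\bs X_k,F_k)$, where $F_k$ has $\ell_k=\lfloor m(C_k-I_k)\rfloor$ bits. The transmitter writes $F_k$ in its table. For each of its rounds $t$ and each value of $(A_t,Z_t)$, it also writes the codeword of its reply, at a fixed location. The input of the relay is $(\bs U,\bs Q,Z)$. The relay reads $F_1$ and $F_2$, follows the protocol by reading one codeword per round, and then sends $\bs X_3$. Its output is $(F_1,F_2,\bs V,\bs X_3,\bs Y_3)$, and the output of receiver $j$ is $\bs Y_j$.

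Apply Proposition~\ref{p:DF} to this channel, with auxiliary variables $\bs U,\bs Q$ and with independent uniform $F_1,F_2$. Since $\bs X_3$ is a function of the three new inputs, the right side of (\ref{e:down}) is exactly $m$ times its value under the protocol. Since $Z$ is independent of the other inputs, the right side of (\ref{e:DFup}) is at least
\begin{align*}
\sum_{k\in S}\ell_k+mI(X_S;V,X_3,Y_3|X_{S^c},U,Q)
&=\sum_{k\in S}\big[\ell_k+mI_k+mI(X_k;Y_{3k}|X_3,\Pi)\big]\\
&\ge\sum_{k\in S}\big[mC_k+mI(X_k;Y_{3k}|X_3,\Pi)-1\big].
\end{align*}
The equality follows from the product property.

It remains to meet the reading budgets. If $C_k>0$, the mean number of bits read from $T_k$ per letter is at most $mC_k+O(\log m)$. Adding $O(\log m)$ idle channel uses to each letter brings this strictly below the budget. In the random code that proves Proposition~\ref{p:DF}, the inputs within a block are i.i.d.\ with the chosen law, except on the event of a decoding error at the relay. By the law of large numbers, a relay that stops reading when a budget is exhausted adds only a vanishing error probability. Letting $m\to\infty$ completes the proof.
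\end{IEEEproof}

\begin{IEEEproof}[Proof of the converse]
Fix a code. Write $Y_{3k,i}$ as a function of $(X_{ki},X_{3i},N_{ki})$, with independent noises $N_{ki}$, and omit $X_{3i}$ if the uplink is unsteerable. Put $\Omega_k=(W_k,N_k^n)$. Then $\Omega_1$, $\Omega_2$, $W_3$ and the downlink noises are independent.

Let $V(i)$ list everything the relay has seen before channel use $i$: first $W_3$, then the table bits and uplink outputs in order. Let $V(n+1)$ be the complete list. Each entry after $W_3$ is a function of the earlier entries and of a single $\Omega_k$. By inserting blank entries, we may assume that $k$ alternates and that the uplink outputs occupy fixed positions. Whether an entry is blank is determined by the earlier entries. When proving the equality, put $U_{ki}=Y_{3k}^{i-1}$ if $k$ satisfies (b) or (c). Otherwise, and for the bound $\Rout$, let $U_{ki}$ be constant. In all cases $(U_{ki},X_{ki})$ is a function of $\Omega_k$, while $U_{ki}$ and $X_{3i}$ are functions of $V(i)$.

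\emph{The protocol.} Fixing an initial segment of $V(i)$ and both pairs $(U_{ki},X_{ki})$ imposes one condition on $\Omega_1$ and a separate condition on $\Omega_2$. The conditional law of the next entry from side $k$ therefore depends only on the segment and on $(U_{ki},X_{ki})$. The entry $W_3$ can be regarded as a random first message. Let $Q$ be uniform on $\{1,\dots,n\}$, and evaluate all variables at time $Q$, with $V=V(Q)$. Their joint law has the form (\ref{e:prot}).

\emph{The uplinks.} The pair $(W_2,V(n+1))$ determines $(X_2^n,X_3^n)$. By (\ref{e:orth}), $W_1-(W_2,V(n+1))-Y_2^n$ is a Markov chain, and Fano's inequality gives
\[
nR_1-o(n)\le I(W_1;V(n+1)|W_2).
\]
Expand the right side entry by entry. The entry $W_3$ and the entries from side 2 contribute nothing. A position reserved for $T_1$ contributes at most the probability that it is not blank, so these positions contribute at most $nC_1$ in total. The entry $Y_{31,i}$ contributes at most
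\[
H(Y_{31,i}|V(i))-H(Y_{31,i}|X_{1i},X_{3i})=I(X_{1i};Y_{31,i}|X_{3i},V(i)).
\]
This gives (\ref{e:up}) for $k=1$ up to $o(1)$, and the case $k=2$ is symmetric.

\emph{The downlinks.} Fano's inequality also gives
\begin{align*}
n(R_S+R_3)-o(n)&\le I(\Omega_S,W_3;Y_j^n|\Omega_{S^c})\\
&\le\sum_i\big[H(Y_{ji}|X_{S^c,i},U_{S^c,i})-H(Y_{ji}|X_{1i},X_{2i},X_{3i})\big],
\end{align*}
which is (\ref{e:down}) up to $o(1)$. This proves $\mathcal C(C_1,C_2)\subseteq\Rout(C_1,C_2)$.

\emph{The cost.} For the equality it remains to check (\ref{e:cost}), say for $k=1$. Under (a) it is automatic. Under (b) or (c), let $M_1$ be the string of all bits read from $T_1$, padded to length $\lfloor nC_1\rfloor$. By simulating the relay, one computes $V(i)$ and $U_{2i}$ from $(U_{1i},M_1,\Omega_2,W_3)$. Hence
\[
I(X_{1i};V(i)|U_{1i},U_{2i})\le I(X_{1i};M_1,\Omega_2,W_3|U_{1i}).
\]
Under (c), $M_1$ is empty and the right side is zero. Under (b), $U_{1i}=X_1^{i-1}$, and the right sides add up to $I(X_1^n;M_1|\Omega_2,W_3)\le nC_1$.
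\end{IEEEproof}

\begin{rem}\label{r:DF}
If $C_1=C_2=0$, then (\ref{e:cost}) and the product property make $V$ independent of $(X_1,X_2)$ given $(U,Q)$. Hence $\mathcal R_\infty(0,0)=\RDF$. By case (c), the capacity statement of \cite{G1} does hold for an orthogonal cMACr with two unsteerable uplinks.
\end{rem}

We next show that the union over $r$ cannot be truncated. Let $X_1,X_2$ be binary, let $Y_{3k}=X_k$, and let $C_1=C_2=1$. The relay sends $X_3=(B,G)$, where $B\in\{0,1\}^2$ and $G\in\{0*,\,*0,\,11\}$ is a claim about $(X_1,X_2)$. Receiver $k$ observes $Y_k=(B,X_k')$. Here $X'_k=X_k$ if the $k$th character of $G$ is $*$ or equals $X_k$. Otherwise there is a \emph{mismatch}, and $X_k'$ is an independent fair bit. Clearly $R_1+R_2+R_3\le3$.

\begin{prop}\label{p:and}
For this channel, the maximum of $R_1+R_2$ over the points of $\mathcal C(1,1)$ with $R_1+R_2+R_3=3$ is
\[
3-\tfrac14\log e\approx2.639 .
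\]
No maximizing point lies in $\mathcal R_r(1,1)$ for any finite $r$.
\end{prop}

\begin{IEEEproof}
By Theorem~\ref{t:cap}, $\mathcal C(1,1)=\mathcal R_\infty(1,1)$. Constraint (\ref{e:up}) reads $R_k\le1+H(X_k|\Pi)$, and (\ref{e:cost}) always holds.

For the lower bound, take $X_1,X_2,B$ independent and uniform, and $U,Q$ constant. A transmitter holding $0$ draws a time uniformly from $\{1/L,2/L,\dots,1\}$. At each of these times the transmitters say in turn whether their time has come, and they stop at the first yes. The transcript then determines a true claim $G$. As $L\to\infty$, the first yes occurs at time $\tau$ with density $1-\tau/2$, and the other transmitter then holds $1$ with probability $1/(2-\tau)$. Thus
\[
H(X_1|V)+H(X_2|V)\to\int_0^1\Big(1-\frac\tau2\Big)h\Big(\frac1{2-\tau}\Big)d\tau=1-\tfrac14\log e .
\]
The constraints (\ref{e:down}) reduce to $R_k+R_3\le2$ and $R_1+R_2+R_3\le3$. They are met by $R_k=1+H(X_k|V)$ and $R_3=3-R_1-R_2$.

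For the upper bound, define a continuous symmetric function on $[0,1]^2$ by
\[
\rho(s,t)=(1-s)h(t)-s\log t-s(1-t)\log e,\qquad s\le t .
\]
For $s<t<1$ it is affine in $s$, and $\partial_t^2\rho=(s-t)\log e/(t^2(1-t))<0$. On the diagonal, both first derivatives of this expression equal $(1-t)\log\frac{1-t}{et}$. So $\rho$ is concave in each variable separately. Also $\rho(\frac12,\frac12)=1-\frac14\log e$, and $\rho(s,t)=h(s)+h(t)$ wherever $g(s,t)\triangleq\min\{s,t,2-s-t\}$ vanishes. By compactness, for each $\delta>0$ there is a $\lambda\ge0$ such that
\begin{equation}\label{e:pen}
h(s)+h(t)\le\rho(s,t)+\delta+\lambda g(s,t)\quad\text{on }[0,1]^2 .
\end{equation}

Consider a protocol that supports a total rate of at least $3-\epsilon$, and let $e_k$ be the probability of a mismatch at receiver $k$. Then $3-\epsilon\le2+H(X_k'|Q)-e_k$. Hence $e_k\le\epsilon$, and $\Pr(X_k=1|Q)\to\frac12$ in probability as $\epsilon\to0$.

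Let $\xi_0,\dots,\xi_{r+2}\in[0,1]^2$ be the pairs of posterior probabilities of $X_1=1$ and $X_2=1$ as $Q,U_1,U_2,V_1,\dots,V_r$ are revealed. They form a martingale in which each step changes one prescribed coordinate, so $\E\rho(\xi_i)$ is non-increasing. Since $G$ is independent of $(X_1,X_2)$ given $\Pi$, we have $\E g(\xi_{r+2})\le e_1+e_2\le2\epsilon$. Now (\ref{e:pen}) gives, uniformly in $r$ as $\epsilon\to0$,
\begin{equation}\label{e:sand}
R_1+R_2-2\le\E\rho(\xi_{r+2})+o(1)\le\E\rho(\xi_0)+o(1)=\rho(\tfrac12,\tfrac12)+o(1).
\end{equation}

Finally, suppose that protocols with a fixed $r$ approach a maximizing point. Pass to a subsequence along which $(\xi_0,\dots,\xi_{r+2})$ converges in law. In the limit, $\xi_0=(\frac12,\frac12)$, every $\xi_i$ has this mean, and $g(\xi_{r+2})=0$. By (\ref{e:sand}), $\E\rho(\xi_i)=\rho(\frac12,\frac12)$ for all $i$. As $g(\frac12,\frac12)>0$, there is a first $i$ at which $\xi_i$ is not almost surely $(\frac12,\frac12)$. Its moving coordinate exceeds $\frac12$ with positive probability, and there $\rho$ lies strictly below its tangent at $(\frac12,\frac12)$. Hence $\E\rho(\xi_i)<\rho(\frac12,\frac12)$, a contradiction.
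\end{IEEEproof}

\section{The Capacity Region and the DF Inner Bound}\label{s:bounds}

We return to the ordinary cMACr, without addressable links. An orthogonal cMACr is \emph{built on} two given uplinks if its own uplinks are obtained by mapping its three inputs onto theirs through fixed surjections. Its inputs may thus have components that only the receivers notice, and its downlinks are arbitrary. Our first result is that any amount of steering, however slight, can be exploited.

\begin{thm}\label{t:dich}
Fix two uplinks. Then $\mathcal C=\RDF$ for every orthogonal cMACr built on them if and only if neither uplink is steerable.
\end{thm}

\begin{IEEEproof}
Sufficiency follows from Remark~\ref{r:DF}. For necessity, let uplink 1 be steerable. We construct a downlink that rewards the relay for predicting its next observation. With independent inputs, a good prediction is nearly deterministic and so carries almost no message. A steering relay can make a correct prediction carry one.

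\emph{Predictions.} Write the uplink as $\Phi_c(y|x)$, where $x\in\mathcal X$ is the transmitter's input and $c\in\mathcal A$ is the relay's. Let $X$ and $A$ be independent and uniform on these sets. Let $Y$ be the output, let $\Theta$ be the posterior of $X$ given $(A,Y)$, and let $\mathcal T$ be the finite range of $\Theta$. Steerability means that $J\triangleq I(A;\Theta)>0$.

In particular, some $\Phi_{c^*}$ has two different rows, say those of $x^0$ and $x^1$. Choose $v\in[0,1]^{\mathcal X}$ such that $\theta\mapsto\sum_x\theta(x)v(x)$ is injective on $\mathcal T$. Define a kernel on $\mathcal X$ by
\[
\psi(x'|x)=\frac1{2|\mathcal X|}+\frac{1-v(x)}2\,1\{x'=x^0\}+\frac{v(x)}2\,1\{x'=x^1\}.
\]
The relay's \emph{actions} are the elements of the disjoint union of $\mathcal A$ and $\mathcal T$. Each action $a$ has a mode $\mu(a)$, an uplink input $c(a)$, a prediction $\pi_a$ and a label $L(a)$:
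\[
\begin{array}{c|cccc}
a&\mu(a)&c(a)&\pi_a&L(a)\\\hline
c\in\mathcal A&1&c&\mathrm{unif}\cdot\Phi_c&*\\
\theta\in\mathcal T&2&c^*&\theta\,\psi\,\Phi_{c^*}&\theta
\end{array}
\]
Here pmfs are row vectors and kernels are matrices. By the choice of $v$, the predictions $\pi_\theta$ are distinct. Every $\pi_a$ comes from an input pmf of full support, so
\[
K\triangleq1+\max_{x,a}D\big(\Phi_{c(a)}(\cdot|x)\,\|\,\pi_a\big)
\]
is finite.

\emph{The channel.} Fix $\epsilon\in(0,1)$ and an integer $M\ge2K+J$. Transmitter 1 sends $(x,\mu)\in\mathcal X\times\{1,2\}$. The relay sends an action $a$ and a word $B\in\{0,1\}^M$, and both uplinks use $c(a)$. Put
\[
w=K-D\big(\Phi_{c(a)}(\cdot|x)\,\|\,\pi_a\big)-1\{\mu\ne\mu(a)\}\in[0,K].
\]
Receiver 1 observes $X_1$. It also observes $B$ with probability $w/M$ and, independently, $L(a)$ with probability $\epsilon$; otherwise these are erased. Receiver 2 observes $Y_2=B$.

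\emph{Bound on DF.} Let $X_1$ and $X_3$ be independent, and let $p$ be the pmf of $x$. For each action $a$, the mutual information across uplink 1 and the mean of $w$ add up to $K-\ell(a)$, where
\begin{equation}\label{e:loss}
\ell(a)=D\big(p\,\Phi_{c(a)}\,\|\,\pi_a\big)+\Pr\big(\mu\ne\mu(a)\big)\ge0 .
\end{equation}
Two actions with different labels have either different modes, or the same input $c^*$ and different predictions. By Pinsker's inequality there is therefore a $\kappa>0$, independent of $\epsilon$, $M$ and the input laws, such that $\ell(a)+\ell(a')\ge2\kappa$ for every such pair. So all actions with $\ell(a)<\kappa$ have the same label.

The possibly erased copy of $B$ has entropy at most $\E w+h(K/M)$, whence
\[
I(X_3;Y_1|X_1)\le\E w+h(K/M)+\epsilon H(L).
\]
Apply the inequality $H(L)-\E f(L)\le\log\sum_l2^{-f(l)}$, with $f(l)$ the least value of $\ell(a)/\epsilon$ among actions labeled $l$. This yields
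\begin{equation}\label{e:G1}
\Gamma\le K+\epsilon\log\big(1+|\mathcal T|\,2^{-\kappa/\epsilon}\big)+h(K/M).
\end{equation}

\emph{A better scheme.} Hold $X_2$ fixed, let $R_2=0$, and use the channel in pairs. Transmitter 1 sends $(X,1)$ and then $(X',2)$, where $X'\sim\psi(\cdot|X)$. The relay sends $(A,B)$, observes $Y$, and then sends $(\Theta,B')$. Regard the pair of uses as one letter with inputs $\tilde X_1=(X,X')$ and $\tilde X_3=(A,B,B')$, the latter uniform and independent of the former.

In the first use, the prediction is the true law of $Y$ given $A$. In the second, it is the true law of the output $Y'$ given $(A,Y)$. The modes agree, so the loss (\ref{e:loss}), computed conditionally, vanishes both times. With $w$ and $w'$ the two values of $w$, we get
\[
I(\tilde X_1;Y,Y'|\tilde X_3)=I(X;Y|A)+I(X';Y'|A,Y)=2K-\E[w+w'].
\]
Let $\tilde Y_1$ be the pair of outputs at receiver 1. It reveals $\Theta$ with probability $\epsilon$, so
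\[
I(\tilde X_3;\tilde Y_1|\tilde X_1)=I(A;\tilde Y_1|\tilde X_1)+I(B,B';\tilde Y_1|\tilde X_1,A)\ge\epsilon J+\E[w+w'].
\]
Apply Proposition~\ref{p:DF} with $U,Q$ constant, $2R_1=2K-\E[w+w']$ and $2R_3=\epsilon J+\E[w+w']$. The remaining constraints hold, because receiver 1 sees $\tilde X_1$ and receiver 2 sees $2M$ uniform bits from the relay. Thus $R_1+R_3=K+\epsilon J/2$ is achievable. This exceeds the right side of (\ref{e:G1}) if we first take $\epsilon$ small and then $M$ large. By (\ref{e:Gamma}), the point lies outside $\RDF$.
\end{IEEEproof}

The gain in this proof may be small. We now determine how large it can be.

\begin{thm}\label{t:two}
Every orthogonal cMACr satisfies $\RDF\subseteq\mathcal C\subseteq2\RDF$. For every prime $q$ and every $d\ge2$, there is a deterministic orthogonal cMACr with $(d\log q,\,d\log q,\,0)\in\mathcal C$ on which every point of $\RDF$ satisfies
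\begin{equation}\label{e:G2}
R_1+R_2+R_3\le\Big(1+\frac1q\Big)d\log q+3\log q+4\log(d+1)+2 .
\end{equation}
Hence the factor two cannot be lowered, even for $R_3=0$.
\end{thm}

\begin{IEEEproof}
\emph{The inclusion.} By Theorem~\ref{t:cap}, it suffices to consider a triplet that satisfies (\ref{e:down}) and (\ref{e:up}) for a protocol with constant $U$ and $C_1=C_2=0$. We form two input laws for Proposition~\ref{p:DF}. The first has time-sharing variable $(\Pi,X_3)$ and constant $U$. It is admissible by the product property, and it reproduces the right sides of (\ref{e:up}). The second keeps the law of $(Q,X_1,X_2,X_3)$ and has $U_k=X_k$. It reproduces the right sides of (\ref{e:down}). Equal time-sharing between the two laws supports half of the given triplet.

\emph{The channel.} Transmitter $k$ sends $(a_k,b_k)$ and the relay sends $(z,z',s_1,s_2)$, where $a_k,b_k,z,z'\in\mathbb F_q^d$ and $s_k\in\mathbb F_q$. The outputs are
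\begin{equation}\label{e:ip}
Y_{3k}=\big(a_k,\ \langle b_k,z'\rangle\big),\qquad
Y_k=\big(a_k,\ z\cdot1\{s_k=\langle a_k,z\rangle\}\big).
\end{equation}
To reach receiver $k$, the relay needs one linear functional of $a_k$ in advance, but the transmitter does not know which one.

\emph{The code.} Let $W_k$ consist of vectors $m_{k,1},\dots,m_{k,n-2}$, with $m_{k,i}=0$ for all other $i$. At time $i$, transmitter $k$ sends $a_k=m_{k,i}$ and $b_k=m_{k,i+1}$. The relay sends
\[
z'=m_{1,i-1}+m_{2,i-1},\qquad z=m_{1,i-2}+m_{2,i-2}.
\]
As $s_k$ it sends the inner product received at time $i-1$, or $0$ if $i=1$. This equals $\langle m_{k,i},z\rangle$. Receiver $k$ thus obtains every $m_{k,i}$ and every sum $m_{1,i}+m_{2,i}$, and it decodes without error.

\emph{Bound on DF.} Let $X_1$ and $X_3$ be independent, and write $a=a_1$ and $s=s_1$. The expression maximized in (\ref{e:Gamma}) is at most
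\[
H(a)+\log q+H(Y_1|a)=H(Y_1)+\log q .
\]
We bound $H(Y_1)$ by the Fourier argument used for inner-product extractors \cite{CG}. Let $\alpha$ and $\beta$ be the pmfs of $a$ and $z$, and put $\tau=(d+1)^3$. Partition $\mathbb F_q^d$ into
\[
A_j=\{q^{-j-1}<\alpha\le q^{-j}\}\quad(0\le j<d),\qquad A_d=\{\alpha\le q^{-d}\},
\]
and let $B_j=\{\beta\le q^{j-d}/\tau\}$. Then $|A_j|\le q^{j+1}$, and at most $\tau q^{d-j}$ vectors lie outside $B_j$.

Let $E_j$ be the event that $a\in A_j$, $z\in B_j$ and $s=\langle a,z\rangle$. With $\omega$ a primitive $q$th root of unity,
\[
\Pr(E_j)=\frac1q\sum_{t\in\mathbb F_q}\ \sum_{a\in A_j}\sum_{z\in B_j}\alpha(a)\,\omega^{t\langle a,z\rangle}\,\beta(z)\,\E[\omega^{-ts}|z].
\]
For $t\ne0$ the matrix $(\omega^{t\langle a,z\rangle})$ has operator norm $q^{d/2}$. Moreover, $\sum_{A_j}\alpha^2\le q^{-j}\alpha(A_j)$ and $\sum_{B_j}\beta^2\le q^{j-d}/\tau$. Hence $\Pr(E_j)\le\alpha(A_j)/q+\sqrt{\alpha(A_j)/\tau}$. By the Cauchy--Schwarz inequality, $E=\bigcup_jE_j$ has
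\[
\Pr(E)\le\frac1q+\frac1{d+1}.
\]

Outside $E$, either $Y_1=(a,0)$, or $Y_1=(a,z)$ with $a\in A_j$ and $z\notin B_j$ for some $j$. The number of such values is at most
\[
q^d+(d+1)\tau q^{d+1}\le N\triangleq2(d+1)^4q^{d+1}.
\]
On $E$ there are at most $q^{2d}\le Nq^d$ values. Therefore $H(Y_1)\le1+\log N+\Pr(E)\,d\log q$, which gives (\ref{e:G2}). Letting $d\to\infty$ and then $q\to\infty$ proves the last assertion.
\end{IEEEproof}

\begin{rem}
The case $q=d=2$ already refutes the outer bound of \cite{G1}, and it can be checked by hand. The point $(2,2,0)$ is achievable. In that bound, $R_2=2$ forces the second component of $Y_1$ to be uniform given $(X_1,U_1,Q)$. Fix $(U_1,Q)$, so that $X_1$ and $X_3$ are independent. For each possible value of $a_1$ and each $z\ne0$, the relay's pair $(z,s_1)$ must take the value $(z,\langle a_1,z\rangle)$ with probability $\frac14$. Two different values of $a_1$ would give five such pairs. So $a_1$ is a function of $(U_1,Q)$, and the bound requires $R_1\le1$.
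\end{rem}

\begin{rem}
Assuming only that $Y_3$ does not depend on $X_3$ does not rescue the outer bound of \cite{G1}. In (\ref{e:ip}), give transmitter $k$ a third input $c_k\in\mathbb F_q^d$, and replace $z'$ by $c_1+c_2$. The same code works with $c_k=m_{k,i-1}$. The bound now gives $R_1\le H(a_1|U_1,Q)+2\log q$, so the right side of (\ref{e:G2}) grows only by $\log q$.
\end{rem}

\begin{rem}
Take $q=2$ and delete the two inner products from $Y_3$. The uplinks become unsteerable, so (\ref{e:G2}) now bounds the capacity region. Removing one bit from each uplink thus lowers the sum capacity by at least $d/2-O(\log d)$ bits, which is unbounded. Gains far exceeding a link's capacity are known for cooperation facilitators that have access to several messages \cite{NEL}.
\end{rem}

\section{Gaussian Compound MAC with a Relay}\label{s:gauss}

The Gaussian model of \cite{G1} is
\[
Y_k=X_k+\eta X_3+Z_k\quad(k=1,2),\qquad Y_3=\gamma(X_1+X_2)+Z_3,
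\]
with $\gamma,\eta>0$, independent standard Gaussian noises, and average power constraints $P_1,P_2,P_3$. Its uplinks interfere, so Theorem~\ref{t:cap} does not apply. However, neither the relay nor the other transmitter can change what is learned about $X_k$, and this is enough for a converse. Write $C(x)=\frac12\log(1+x)$ and $\bar k=3-k$.

\begin{thm}\label{t:gauss}
Every point of $\mathcal C$ satisfies, for some $\delta_k\in[0,P_k]$ and $a_k\in[0,P_3]$, and for $k=1,2$,
\begin{subequations}\label{e:gauss}
\begin{align}
R_k&\le C\big(\gamma^2(P_k-\delta_k)\big),\label{e:ga}\\
R_{\bar k}+R_3&\le C\big(\eta^2(P_3-a_k)\big),\label{e:gb}\\
R_1+R_2+R_3&\le C\big(P_k+\eta^2P_3+2\eta\sqrt{\delta_ka_k}\big).\label{e:gc}
\end{align}
\end{subequations}
Let $\mathcal L$ be the region obtained by replacing $C(x)$ with $\frac x2\log e$ in (\ref{e:gauss}). Let $\sigma$ be the largest of $\gamma^2(P_1+P_2)$ and $(\sqrt{P_k}+\eta\sqrt{P_3})^2$, $k=1,2$. Then
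\[
(1+\sigma)^{-1}\mathcal L\subseteq\RDF\subseteq\mathcal C\subseteq\mathcal L .
\]
In particular, if all powers are multiplied by $t$, then $t^{-1}$ times the capacity region tends to $\mathcal L$ as $t\to0$. That is, $\mathcal L$ is the wideband capacity region.
\end{thm}

\begin{IEEEproof}
By symmetry take $k=1$. Put $S_i=\gamma X_{1i}+Z_{3i}$ and
\[
\hat X_{1i}=\E[X_{1i}|S^{i-1}],\qquad \hat X_{3i}=\E[X_{3i}|W_1,Z_3^n].
\]
Let $\delta_1$ and $a_1$ be the time averages of $\E\hat X_{1i}^2$ and $\E\hat X_{3i}^2$. The symbol $X_{3i}$ is a function of $(S^{i-1},W_2,W_3)$, and $(W_2,W_3)$ is independent of $(W_1,Z_3^n)$. Hence $\hat X_{3i}$ is a function of $S^{i-1}$, and
\[
\E[X_{1i}X_{3i}]=\E[X_{1i}\hat X_{3i}]=\E[\hat X_{1i}\hat X_{3i}].
\]
The time average of this correlation is thus at most $\sqrt{\delta_1a_1}$.

Up to $o(n)$, Fano's inequality bounds $nR_1$ by $I(W_1;Y_2^n|W_2,W_3)\le I(W_1;S^n)$. It bounds $n(R_2+R_3)$ by $I(W_2,W_3;Y_1^n|W_1,Z_3^n)$, and $n(R_1+R_2+R_3)$ by $\sum_iI(X_{1i},X_{3i};Y_{1i})$. On average over $i$, the variance of $S_i$ given $S^{i-1}$ is at most $1+\gamma^2(P_1-\delta_1)$. That of $Y_{1i}$ given $(W_1,Z_3^n)$ is at most $1+\eta^2(P_3-a_1)$, and that of $Y_{1i}$ is at most $1+P_1+\eta^2P_3+2\eta\sqrt{\delta_1a_1}$. The maximum entropy bound and concavity give (\ref{e:gauss}), after passing to a subsequence on which the parameters converge. Since $C(x)\le\frac x2\log e$, we have $\mathcal C\subseteq\mathcal L$.

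Now take a point of $\mathcal L$, and measure rates in units of $\frac12\log e$. We claim that its parameters can be chosen so that
\begin{equation}\label{e:r3}
R_3\le\eta^2(P_3-a_1-a_2).
\end{equation}
If $R_1+R_2+R_3\le\eta^2P_3$, we may take $a_1=a_2=0$. Otherwise, adding the two linearized constraints (\ref{e:gb}) gives $R_1+R_2+2R_3\le\eta^2(2P_3-a_1-a_2)$, which implies (\ref{e:r3}). In particular $a_1+a_2\le P_3$.

Let $U_1,U_2$ be independent standard Gaussian variables. Form $X_k$ from $\sqrt{\delta_k}\,U_k$, and $X_3$ from $\sqrt{a_1}\,U_1+\sqrt{a_2}\,U_2$, by adding independent Gaussian terms that use up the remaining powers. Each constraint of Proposition~\ref{p:DF}, which extends to this channel by the usual discretization, then has right side $C(x)$ with $x\le\sigma$. Their linearized versions all hold: (\ref{e:DFup}) follows from (\ref{e:ga}), and (\ref{e:down}) follows from (\ref{e:r3}), (\ref{e:gb}) and (\ref{e:gc}) for $|S|=0$, $1$ and $2$, respectively. Finally, $\ln(1+x)\ge x/(1+\sigma)$ for $0\le x\le\sigma$.
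\end{IEEEproof}

\subsubsection*{Numerical example}
Let $\gamma^2=5$, $\eta^2=3$, $P_1=P_2=P_3=2t$ and $R_3=0$, and measure rates in units of $\frac t2\log e$ as $t\to0$. The symmetric rate $5$ is attained in $\mathcal L$ with $\delta_k=\eta^2a_k=t$. A larger rate would need $\delta_k<t$ and $\eta^2a_k<t$, which violates (\ref{e:gc}). The Gaussian outer bound of \cite[Prop.~V.1]{G1}, with $\alpha_1=\alpha_2=1$ and $\alpha_3'=\alpha_3''=0.12$, admits the rate $5.2$. That bound is therefore not tight in the wideband limit.

\section{Conclusions}\label{s:conc}

When several messages pass through a relay, it matters whether the relay can use one of them to choose what it hears about another. For orthogonal cMACrs, we have shown that the absence of such steering is exactly the condition under which DF is optimal for all downlinks, and that the worst-case loss of DF is exactly a factor of two. With addressable links of large enough capacity, or with noiseless uplinks, the capacity region is described by interactive protocols that the relay conducts on behalf of the transmitters. For the Gaussian model, DF is optimal in the wideband limit. We have not determined the exact capacity region for general steerable uplinks, for noisy uplinks with addressable links of small positive capacity, or for the Gaussian model at finite power.

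\end{document}
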